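# The price of correcting selection bias in the peaks of noisy curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical Bayes shrinkage is applied to functional data in order to correct curves that look more extreme than they are. The quantity of interest is often the height of a peak or the depth of a dip, and the posterior mean curve does not determine it. We find how much can be learned about peaks by pooling $n$ curves, drawn from an arbitrary prior on a Hölder ball and observed in white noise. If $K$ is the effective dimension of one curve, then pooling does not improve the single-curve rate, even for the average peak, until $\log n$ is about $\sqrt K$. It does not improve the rate of the regret until $\log n$ is about $K$. We obtain the minimax exponents beyond both thresholds, for every degree of smoothness. The results rest on a solution of the bias–variance problem for the largest of $N$ normal means. With variance $\exp(N^{\gamma})$, the smallest worst-case bias has order $\sqrt{\log N}$ for $\gamma<1/2$ and equals $N^{1/4-\gamma/2+o(1)}$ for $\gamma\ge 1/2$. For $\gamma\le1/5$ it is asymptotic to $\frac12(\sqrt{1-\gamma}-\sqrt\gamma)\sqrt{2\log N}$.

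*Keywords*— Selection Bias, Empirical Bayes, Functional Data Analysis, Bias–Variance Trade-off

## 1 Introduction

Large collections of curves are often summarized by their extremes. A leading example is the light curve of a star with a transiting planet, where the depth of the dip determines the radius of the planet. Noise distorts this depth in two ways, since one selects the most extreme curves and then the most extreme point of each. Derenski, Fan, James and Xu (2022) proposed an empirical Bayes remedy called FEmBa. They estimate posterior mean curves by Tweedie's formula, under an independent component assumption, and read the depth off the shrunken curve. Their theory concerns the integrated squared error of the curve. This paper concerns the depth itself, or after a change of sign the peak. How accurately can any method recover it by borrowing strength from other curves?

The scalar theory gives grounds for optimism. For a normal mean, Tweedie's formula corrects selection bias (Efron, 2011), and the Bayes rule can be learned at a nearly parametric rate (Jiang and Zhang, 2009). For Lipschitz functions of a bounded scalar mean, Kang, Polyanskiy and Teh (2026) obtain the average regret $(\log\log n/\log n)^2$. A peak, however, is a maximum over many locations. Already the larger of two normal means has no unbiased estimator (Blumenthal and Cohen, 1968; Hirano and Porter, 2012), and in such problems the variance diverges as the bias is removed (Doss and Sethuraman, 1989). These results do not say how the cost depends on the number of means.

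We show that the cost is exponential in the square root of that number. For $N$ normal means with unit noise, subtracting $\frac12\sqrt{2\log N}$ from the largest observation gives variance at most one and bias at most $\frac12\sqrt{2\log N}$. No estimator with variance $\exp(N^{o(1)})$ improves this bias by any fixed percentage. Improving its order requires variance $\exp(N^{1/2-o(1)})$, and the exponent $1/2$ is sharp. For curves this yields minimax rates both for the average peak and for the regret against the full posterior mean of the peak. For example, at a fixed noise level the minimax regret over $\beta$-Hölder curves is

$$(\log n)^{-\min(2,\,4\beta)+o(1)}.$$

The exponent changes at $\beta=1/2$, the regularity of Brownian paths.

The closest earlier work we know is on noisy population recovery. Estimating the probability of a given $N$-bit string from samples with flipped bits takes $\exp(\Theta(N^{1/3}))$ samples (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2020). We share with those papers the use of analytic generating functions, although real-valued means lead to a different exponent. Exact constants for a single curve go back to Korostelev (1993) and Lepski (1993). Polynomial approximation and moment matching for nonsmooth functionals are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The square root comes from the approximate degree of the OR function (Nisan and Szegedy, 1994), and our two-level priors are a statistical form of the dual block composition surveyed by Bun and Thaler (2022). Delaigle and Meister (2019) estimate the density of noisy curves, but do not consider peaks.

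Section 2 sets up the problem. Section 3 states the minimax results, and Section 4 constructs estimators that attain them. Complete proofs are in the supplementary material.

## 2 The Peak Model

We observe

$$dX_i(t)=m_i(t)\,dt+\sigma\,dW_i(t),\qquad t\in[0,1],\quad i=1,\dots,n. \tag{1}$$

The $W_i$ are independent Brownian motions, $\sigma\in(0,1]$ is known, and the $m_i$ are drawn independently of each other and of the noise from an unknown prior $G$. This is the usual idealization of densely sampled curves with independent measurement errors. The peak of a curve is $T(m)=\max_t m(t)$.

**Condition 1.** *Fix $\beta>0$ and let $d=\lceil\beta\rceil-1$. The prior is concentrated on the set $\Theta$ of $1$-periodic functions with $\|m\|_\infty\le1$ and $|m^{(d)}(s)-m^{(d)}(t)|\le|s-t|^{\beta-d}$.*

Periodicity avoids boundary corrections and is natural for phase-folded light curves. Nothing else is assumed about $G$.

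### 2.1 Two Measures of Error

A correction for selection bias should at least be right on average. We measure this by

$$\mathcal E_n=\inf_{\hat\tau}\sup_G\Big\{\mathbb E\Big(\hat\tau-\frac1n\sum_{i=1}^nT(m_i)\Big)^2\Big\}^{1/2}.$$

The more ambitious goal is to match, curve by curve, an oracle who knows $G$. The minimax regret is

$$\mathcal R_n=\inf_{\hat T}\sup_G\ \mathbb E\big(\hat T-\mathbb E[T(m_1)\mid X_1]\big)^2 .$$

Both infima are over estimators based on all $n$ curves. The two quantities satisfy

$$\mathcal E_n-n^{-1/2}\le\mathcal R_n^{1/2}\le\mathcal E_1. \tag{2}$$

The first inequality follows by applying $\hat T$ to each curve and averaging, since $|T|\le1$. The second holds because the regret is the mean squared error minus the Bayes risk.

### 2.2 A Finite Dimensional Problem

For $\mu\in\mathbb R^N$ write $T(\mu)=\max_i\mu_i$, and let $Y\sim N(\mu,I_N)$. Averaging over $n$ observations divides the variance by $n$ and leaves the bias unchanged. This leads us to study

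$$\mathcal B(N,V)=\inf\Big\{\sup_\mu|\mathbb E_\mu f(Y)-T(\mu)|\ :\ \sup_\mu\operatorname{Var}_\mu f(Y)\le V\Big\}.$$

## 3 Minimax properties

### 3.1 Notation and Assumptions

Limits are taken along sequences of pairs $(n,\sigma)$ with $\beta$ fixed. Constants $c,C$ may depend on fixed parameters and may change from line to line. Put

$$k=\log(en),\qquad K=\sigma^{-2/(2\beta+1)},\qquad \rho(\gamma)=\sqrt{1-\gamma}-\sqrt\gamma .$$

Here $K$ is the number of basis coefficients that can be resolved in one curve. Two rates appear. The first is the single-curve rate

$$\varepsilon_*=\Big(\frac{2\sigma^2\log K}{c_\beta}\Big)^{\frac{\beta}{2\beta+1}},\qquad c_\beta=\frac{4\beta^2}{(\beta+1)(2\beta+1)} .$$

The second is

$$\varepsilon_n=\begin{cases}k^{-2\beta},&\beta\le 1/2,\\[2pt] k^{-1}\min(1,k\sigma^2)^{\frac{2\beta-1}{4\beta+1}},&\beta>1/2.\end{cases}$$

At $k=\sqrt K$ they agree up to a logarithmic factor.

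### 3.2 Main Results

**Theorem 1.** *Let $N\to\infty$, $V\ge1$ and $\log(eV)=N^{\gamma+o(1)}$.*

*(a) If $0\le\gamma\le1/5$, then $\mathcal B(N,V)\sim\frac12\rho(\gamma)\sqrt{2\log N}$.*

*(b) If $0\le\gamma<1/2$, then for a universal $c>0$ and all large $N$,*

$$c(1-2\gamma)^2\le\frac{\mathcal B(N,V)}{\sqrt{2\log N}}\le\frac{\rho(\gamma)}2+o(1).$$

*(c) If $\gamma\ge1/2$, then $\mathcal B(N,V)=N^{1/4-\gamma/2+o(1)}$.*

**Theorem 2.** *Assume Condition 1.*

*(a) If $\sigma\to0$ and $k=K^{\gamma+o(1)}$ with $0\le\gamma<1/2$, then $\mathcal E_n\asymp\varepsilon_*$. If also $\beta\le1$ and $\gamma\le1/5$, then*

$$\mathcal E_n\sim\tfrac12\,\rho(\gamma)^{\frac{2\beta}{2\beta+1}}\,\varepsilon_* .$$

*(b) If $n\to\infty$ and $k\ge\sqrt K$, then $\mathcal E_n=\varepsilon_nk^{o(1)}$.*

**Theorem 3.** *Assume Condition 1.*

*(a) If $\sigma\to0$ and $k=o(K)$, then $\mathcal R_n\asymp\varepsilon_*^2$. If also $\beta\le1$, then $\mathcal R_n\sim\varepsilon_*^2/4$.*

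*(b) There is a constant $C_\beta$ such that, if $n\to\infty$ and $k\ge C_\beta K$, then $\mathcal R_n=\varepsilon_n^2k^{o(1)}$. In particular, for fixed $\sigma$,*

$$\mathcal R_n=(\log n)^{-\min(2,4\beta)+o(1)}.$$

The peak of the shrunken curve is not minimax, even when the shrinkage is done with the true prior.

**Proposition 1.** *Let $\beta\le1$ and $\sigma\to0$. There are priors on $\Theta$ under which $T(m_1)$ is a constant asymptotic to $\varepsilon_*$, while $\mathbb E\max_t\mathbb E[m_1(t)\mid X_1]=o(\varepsilon_*)$.*

**Remark 1.** The lower bound in Theorem 2(a) uses two priors that $n$ curves cannot distinguish. Under one, all but a vanishing fraction of the curves have peak zero. Under the other, all but a vanishing fraction have the same peak of order $\varepsilon_*$. The same lower bound therefore holds for the average true peak of any data-selected subset containing a fixed fraction of the curves. Adding an independent Gaussian process of known covariance to (1) can only increase $\mathcal E_n$.

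**Remark 2.** We do not determine the constant for $1/5<\gamma<1/2$, or the subpolynomial factors beyond the thresholds. The priors in Remark 1 are built from mixtures, over one scalar, of priors with independent components. The smaller model with exactly independent components is not treated here.

#### 3.2.1 Proof sketch

Consider deciding whether all means are at most $0$ or some mean is at least $a$. Up to logarithms, a variance budget $e^k$ pays for unbiased estimation of polynomials of degree $k$ in smoothed indicators of $\{\mu_i\ge a\}$. Such a polynomial can recognize that no indicator is on, provided at most $k^2$ of them can be on. If $k^2\ge N$, this is no restriction.

If $k^2<N$, we first screen out the vectors with more than $k^2$ large means. When all means are zero, about $k$ observations exceed $\sqrt{2\log(N/k)}$. A group of $k^2$ means at height $a$ produces more exceedances than this once

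$$a>\sqrt{2\log(N/k)}-\sqrt{2\log k}.$$

This is the origin of $\rho(\gamma)$. The screen and the polynomial must be independent. We arrange this by a very uneven split of the data, which costs the screen almost nothing.

For the lower bound, each vector receives a random activity level $z$, and its coordinates are raised independently at a rate proportional to $z$. The law of the data is analytic in $z$, and hence exponentially close to a polynomial. Chebyshev extrapolation then imitates $z=0$ by a mixture of positive activity levels.

## 4 Constructing the estimators

### 4.1 Screening and Polynomial Correction

We need two elementary tools. The first is the Chebyshev approximation of OR, and the second is a deconvolution kernel in the sense of Stefanski and Carroll (1990).

**Lemma 1.** *Let $2\le M\le N$, $r\ge1$ and $D=2\lceil r\sqrt M\rceil$. There is a polynomial $Q\ge0$ of degree $D$ with $Q(0)=1$, $Q\le e^{-r}$ on $[1,M]$, and $Q\le(4N)^D$ on $[1,N]$. For independent $B_i\sim\mathrm{Bernoulli}(u_i)$, the function*

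$$\mathcal Q(u_1,\dots,u_N)=\mathbb E\,Q(B_1+\dots+B_N)$$

*is a multilinear polynomial of degree at most $D$ whose coefficients have absolute sum at most $(4N)^{2D}$.*

**Lemma 2.** *Let $a\in\mathbb R$, $w,s>0$, and let $r$ be a sufficiently large integer. There is a function $h$ with $\|h\|_\infty\le\exp(32s^2r^2/w^2)$ such that $q(x)=\mathbb E\,h(x+sZ)$, $Z\sim N(0,1)$, takes values in $[0,1]$, is at most $e^{-r}$ for $x\le a-w$, and is at least $1-e^{-r}$ for $x\ge a$.*

To cover curves we allow some dependence. Let $Y\sim N(\mu,\Sigma)$, where $\Sigma$ is known and has unit diagonal. Suppose that the coordinates fall into $R$ classes and are independent within each class. Then $\Sigma\le RI$.

Fix $\eta>0$ and draw $W\sim N(0,\Sigma)$. As in Rasines and Young (2023), the vectors $Y'=Y+\eta W$ and $Y-W/\eta$ are independent. Add noise to the second to make its covariance $R(1+\eta^{-2})I$, and split it again into equal parts. This gives $Y'',Y'''\sim N(\mu,s^2I)$, with $s^2=2R(1+\eta^{-2})$, such that $Y',Y'',Y'''$ are independent.

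Fix $\gamma'>0$, let $r=\lceil\log^2N\rceil$, and take $D$ as in Lemma 1. Write $\bar\Phi$ for the standard normal tail.

* If $\gamma'<1/2$, put $M=\lceil N^{2\gamma'}\rceil$, $L=Dr$ and $w=1$. Define $t_0,t_1$ by $\bar\Phi(t_0)=L/(6N)$ and $\bar\Phi(t_1)=16RL/M$, and put $a=\sqrt{1+\eta^2}\,(t_0-t_1)+w$. Let $S$ be the indicator that in every class at most $L$ coordinates of $Y'$ exceed $\sqrt{1+\eta^2}\,t_0$. Such exceedance counts are standard in sparse detection (Donoho and Jin, 2004).
* If $\gamma'\ge1/2$, put $M=N$, $a=w=N^{1/4-\gamma'/2}$ and $S=1$.

Define

$$U=S\cdot\mathcal Q\big(h(Y''_1),\dots,h(Y''_N)\big).$$

Let $U_t$ be the same statistic after $t$ is subtracted from every coordinate of $Y'$ and $Y''$. With the pilot estimate $\hat t=\max_iY'''_i$, our estimator is

$$f=\hat t+N+\frac a2-\int_{\hat t-N}^{\hat t+N}U_t\,dt. \tag{3}$$

Conditioning on $Y$ removes the randomization, preserves the bias and does not increase the variance.

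**Proposition 2.** *Let $R$ be fixed, $N\to\infty$, $V\ge1$ and $\log(eV)=N^{\gamma+o(1)}$. There is an estimator of $T(\mu)$ with variance at most $V$ whose absolute bias, uniformly in $\mu$, is at most $(\rho(\gamma)/2+o(1))\sqrt{2\log N}$ if $\gamma<1/2$, and at most $N^{1/4-\gamma/2+o(1)}$ if $\gamma\ge1/2$.*

### 4.2 Combining Scales

When $k\ge\sqrt K$, we apply Lemma 1 recursively on a tree of intervals. The recursion follows the bounded-depth search of Buhrman, Cleve and Wigderson (1998), and the exponent $2\beta$ also occurs in quantum optimization over Hölder classes (Novak, 2001). Here the cost of reading a coefficient depends on its scale and on the noise. We write $\mathrm i$ for the imaginary unit.

**Proposition 3.** *Let $n\to\infty$ and $k\ge\sqrt K$. For every $\eta>0$ there is a real-valued finite sum $F(m)=\sum_gc_g\exp(\mathrm i\langle g,m\rangle/\sigma)$, with real $g\in L^2[0,1]$, such that*

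$$\sup_{\Theta}|F-T|\le C\varepsilon_nk^\eta,\qquad \|F\|_*:=\sum_g|c_g|e^{\|g\|^2/2}\le n^{o(1)}.$$

The real part of

$$\sum_gc_g\exp\Big(\frac{\mathrm i}{\sigma}\int g\,dX_i+\frac{\|g\|^2}2\Big) \tag{4}$$

is unbiased for $F(m_i)$ and bounded by $\|F\|_*$. Its average attains the rate in Theorem 2(b). For Theorem 3(b), we fit a prior by minimum distance and report the posterior mean of the peak under that prior.

## References

Blumenthal, S. and A. Cohen (1968). Estimation of the larger translation parameter. *Ann. Math. Statist. 39*, 502–516.

Buhrman, H., R. Cleve, and A. Wigderson (1998). Quantum vs. classical communication and computation. *Proc. 30th STOC*, 63–68.

Bun, M. and J. Thaler (2022). Approximate degree in classical and quantum computing. *Found. Trends Theor. Comput. Sci. 15*, 229–423.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist. 39*, 1012–1041.

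De, A., R. O'Donnell, and R. A. Servedio (2020). Sharp bounds for population recovery. *Theory of Computing 16*(6).

Delaigle, A. and A. Meister (2019). Nonparametric density estimation for intentionally corrupted functional data. arXiv:1912.07879.

Derenski, J., Y. Fan, G. James, and M. Xu (2022). An empirical Bayes shrinkage method for functional data. Manuscript.

Devroye, L. and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist. 32*, 962–994.

Doss, H. and J. Sethuraman (1989). The price of bias reduction when there is no unbiased estimate. *Ann. Statist. 17*, 440–442.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc. 106*, 1602–1614.

Hirano, K. and J. R. Porter (2012). Impossibility results for nondifferentiable functionals. *Econometrica 80*, 1769–1790.

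Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist. 37*, 1647–1684.

Kang, B., Y. Polyanskiy, and A. Teh (2026). Function estimation in the empirical Bayes setting. arXiv:2601.18689.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl. 38*, 737–743.

Lepski, O. V. (1993). Estimation of the maximum of a nonparametric signal to within a constant. *Theory Probab. Appl. 38*, 152–158.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113*, 221–253.

Nisan, N. and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity 4*, 301–313.

Novak, E. (2001). Quantum complexity of integration. *J. Complexity 17*, 2–16.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017). Sample complexity of population recovery. *Proc. 30th COLT*.

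Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika 110*, 597–614.

Stefanski, L. A. and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics 21*, 169–184.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist. 13*, 768–774.

---

# Supplementary material

**Notation.** We write $\mathsf C_j$ for the Chebyshev polynomial of degree $j$, $\varphi$ for the standard normal density, and $\|\cdot\|_1$ for the total variation norm of a signed or complex measure. For a possibly signed measure $G$ on the parameter space, $P_G$ is the corresponding mixture of the laws of one observation. Inequalities are asserted for all sufficiently late terms of the sequence considered.

## S1 Upper bounds for normal means

### S1.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take

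$$Q(x)=\Big\{\mathsf C_{D/2}\Big(\frac{M+1-2x}{M-1}\Big)\Big/\mathsf C_{D/2}\Big(\frac{M+1}{M-1}\Big)\Big\}^2 .$$

The denominator inside the braces is at least $\frac12\{(\sqrt M+1)/(\sqrt M-1)\}^{D/2}\ge\frac12e^{2r}$. The bounds on $Q$ follow from $|\mathsf C_j|\le1$ on $[-1,1]$ and $|\mathsf C_j(y)|\le|2y|^j$ elsewhere.

By Newton's formula, $Q(x)=\sum_{l\le D}c_l\binom xl$, where $c_l$ is the $l$th forward difference of $Q$ at $0$. Thus $|c_l|\le(8N)^D$ for $l\le N$. Also $\binom{\sum B_i}l$ is the $l$th elementary symmetric polynomial of the $B_i$. Hence $\mathcal Q$ is multilinear, with at most $(N+1)^D$ monomials, each having one of these $c_l$ as its coefficient. □

*Proof of Lemma 2.* Let $\kappa$ be the probability density proportional to $\{\sin(4x/w)/(4x/w)\}^{2r}$. Its mass outside $[-w/2,w/2]$ is at most $C4^{-r}\le e^{-r}$, and its Fourier transform $\hat\kappa$ vanishes outside $[-B,B]$, where $B=8r/w$. Put

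$$h_s(x)=\frac12+\frac1\pi\int_0^B\frac{\sin\xi x}{\xi}\,\hat\kappa(\xi)\,e^{s^2\xi^2/2}\,d\xi .$$

Then $\mathbb E\,h_s(x+sZ)=h_0(x)$, which is the distribution function of $\kappa$. Since $(e^{s^2\xi^2/2}-1)/\xi$ is increasing, $|h_s-h_0|\le(e^{s^2B^2/2}-1)/\pi$. Take $h(x)=h_s(x-a+w/2)$. □

### S1.2 Proof of Proposition 2

The estimator $\max_iY_i-\frac12\sqrt{2\log N}$ has absolute bias at most $\frac12\sqrt{2\log N}$. Its variance is at most one by the Gaussian Poincaré inequality. This settles $\gamma=0$ and $\gamma=1/2$.

For other $\gamma$ we use (3), with $\gamma'<\gamma$ on the same side of $1/2$ as $\gamma$. Put $\delta=e^{-r}$. We claim that

$$0\le\mathbb EU\le1+2\delta\ \text{ always},\qquad \mathbb EU\ge1-2N\delta\ \text{ if }T(\mu)\le0,\qquad \mathbb EU\le3\delta\ \text{ if }T(\mu)\ge a. \tag{S1}$$

By independence and multilinearity, $\mathbb EU=\mathbb P(S=1)\,\mathbb E\,Q(B)$, where $B$ is a sum of independent Bernoulli$(q(\mu_i))$ variables. Suppose first that $\gamma'<1/2$. Call $\mu$ *crowded* if more than $M/2$ of its coordinates exceed $a-w$.

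If $\mu$ is crowded, some class contains at least $M/(2R)$ such coordinates. The number of exceedances in that class has mean at least $M\bar\Phi(t_1)/(2R)=8L$. Chernoff's bound gives $\mathbb P(S=1)\le e^{-L}$, so $0\le\mathbb EU\le e^{-Dr}(4N)^D\le\delta$.

If $\mu$ is not crowded, then $B>M$ requires at least $M/2$ successes among trials of success probability at most $\delta$. Since $D\le M/2$,

$$\mathbb E[Q(B);B>M]\le(N\delta)^{M/2}(4N)^D\le\delta .$$

Therefore

$$0\le\mathbb E\,Q(B)-\mathbb P(B=0)\le2\delta. \tag{S2}$$

If $T(\mu)\ge a$, then $\mathbb P(B=0)\le\delta$. This proves the first and third parts of (S1).

If $T(\mu)\le0$, then no coordinate exceeds $a-w$, because $t_0>t_1$. So $\mathbb P(B=0)\ge1-N\delta$. Each class has at most $L/6$ expected exceedances, and Chernoff's bound gives $\mathbb P(S=0)\le R2^{-L}\le\delta$. This proves the second part. When $\gamma'>1/2$ we have $S=1$ and $B\le M$, so (S2), and with it (S1), is immediate.

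Now condition on $\hat t$. If $|\hat t-T(\mu)|\le N/2$, integrating (S1) over $t$ gives

$$|\mathbb E[f\mid\hat t]-T(\mu)|\le a/2+CN^2\delta .$$

In all cases the left side is at most $|\hat t-T(\mu)|+3N$. Since $|\hat t-T(\mu)|$ is bounded by the largest absolute value of $N$ independent $N(0,s^2)$ variables, the absolute bias is at most $(1/2+o(1))a$.

Lemmas 1 and 2 give

$$\log\sup|U|\le CD(\log N+r^2/w^2)=N^{\gamma'+o(1)} .$$

Hence $\operatorname{Var}f\le\exp(N^{\gamma'+o(1)})\le V$. When $\gamma'<1/2$ we have $L=N^{\gamma'+o(1)}$, so $t_0\sim\sqrt{2(1-\gamma')\log N}$ and $t_1\sim\sqrt{2\gamma'\log N}$. Letting $\gamma'\uparrow\gamma$ and $\eta\downarrow0$ sufficiently slowly completes the proof. □

## S2 Lower bounds for normal means

Put $T_+(\mu)=\max(0,T(\mu))$. For two priors $G_0,G_1$ on $\mathbb R^N$, call $\int T_+\,d(G_1-G_0)$ their *gap* and $\|P_{G_1}-P_{G_0}\|_1$ their *distance*.

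### S2.1 Extrapolating in the activity level

**Lemma 3.** *Let $x$ lie at distance $v>0$ from a compact interval $I$, and let $j\ge1$. There is a signed measure $\lambda$ on $I$ with $\|\lambda\|_1\le\exp(2j\sqrt{v/|I|})$ such that $\int P\,d\lambda=P(x)$ for every polynomial $P$ of degree at most $j$.*

*Consequently, for $a,w>0$ there are probability measures $\nu_0$ on $[-w,0]$ and $\nu_1$ on $[-w,0]\cup\{a\}$ with the same first $j$ moments and with $\nu_1\{a\}\ge\exp(-2j\sqrt{a/w})$.*

*Proof.* Use Lagrange interpolation at the $j+1$ extremal points of the Chebyshev polynomial of $I$. The weights at $x$ alternate in sign, so their absolute sum is $\mathsf C_j(1+2v/|I|)\le\exp(2j\sqrt{v/|I|})$. For the second claim take $I=[-w,0]$, $x=a$, $\nu_0=\lambda^+/\|\lambda^+\|_1$ and $\nu_1=(\delta_a+\lambda^-)/\|\lambda^+\|_1$. □

**Lemma 4.** *Let $N\to\infty$, and allow all of the following to depend on $N$. Let $0<a\le A$, let $D\ge1$ be an integer, and let $Z\ge2$. Let $\nu_0$ and $\nu_1$ be probability measures on $[-A,0]$ and $[-A,0]\cup\{a\}$, with $p=\nu_1\{a\}$. Let $\zeta$ be a signed measure on $[-A,A]$ of total mass zero. Suppose that*

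$$\frac{Np}{D^2}\to\infty,\qquad \frac{NA}a\|\zeta-(\nu_1-\nu_0)\|_1\to0,\qquad \max_{z\in\mathbb C,\,|z|=Z}\|(\nu_0+z\zeta)*\varphi\|_1^N\le e^D .$$

*Then there are priors on $[-A,A]^N$ with gap $(1+o(1))a$ and distance at most $2(e/Z)^D$. If $\zeta=\nu_1-\nu_0$, every coordinate is zero or lies in the support of $\nu_0+\nu_1$, and $G_0(T_+=0)\to1$ and $G_1(T_+=a)\to1$.*

*Proof.* Put $z_0=(D^2Np)^{-1/2}$, so that $D^2z_0\to0$ and $Npz_0\to\infty$. Lemma 3 gives a measure $\lambda$ on $[z_0,1]$ that reproduces evaluation at $0$ up to degree $D$. It has total mass one and $\|\lambda\|_1\to1$. Expand $H(z)=(\nu_0+z\zeta)^{\otimes N}=\sum_lz^lH_l$, and set

$$\Delta=\int H(z)\,d\lambda(z)-H(0)=\sum_{l>D}H_l\int z^l\,d\lambda(z).$$

Cauchy's estimate gives $\|P_{H_l}\|_1\le e^DZ^{-l}$. Hence $\|P_\Delta\|_1\le2(e/Z)^D$.

For $0\le z\le1$, compare $H(z)$ with the probability measure $((1-z)\nu_0+z\nu_1)^{\otimes N}$. They differ in norm by at most

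$$(1+\|\zeta-(\nu_1-\nu_0)\|_1)^N-1=o(a/A).$$

Under that probability measure, $T_+$ has mean $a\{1-(1-pz)^N\}$. It follows that $\int T_+\,d\Delta=(1+o(1))a$ and $\|\Delta\|_1\le2+o(1)$.

Since $\Delta$ has total mass zero, $\Delta^+$ and $\Delta^-$ have a common mass $\tau\le1+o(1)$. Divide both by $\max(1,\tau)$, and place any missing mass at the origin. This defines $G_1$ and $G_0$. When $\zeta=\nu_1-\nu_0$, we have $T_+\in\{0,a\}$ under both priors, and the last claim follows from the size of the gap. □

### S2.2 Three pairs of priors

**Proposition 4.** *Let $N\to\infty$. In (A) and (B), let $1\le k=N^{\gamma+o(1)}$.*

*(A) Let $\gamma\le1/5$, $0<u<\rho(\gamma)$ and $a\sim u\sqrt{2\log N}$. There are priors on $\{0,a\}^N$ with gap $(1+o(1))a$ and distance at most $2e^{-2k-\log^2N}$.*

*(B) Let $\gamma<1/2$, $A=\sqrt{\log N}$ and $a=(1-2\gamma)^2A/36^2$. There are priors on $[-A,A]^N$, under which $T_+\in\{0,a\}$, with gap $(1+o(1))a$ and distance at most $2e^{-2k-\log^2N}$.*

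*(C) Let $A>0$, and let $D,j$ be positive integers with $D^2/N\to0$ and $j\ge8\max(A^2,\log N)$. There are priors on $[-A,A]^N$ with gap at least $cA/\{j\log^2(Nj)\}$ and distance at most $2e^{-Dj/4}$.*

*Proof.* In (A) and (B) take $D=\lceil2k+\log^2N\rceil=N^{\gamma+o(1)}$ and $\zeta=\nu_1-\nu_0$.

**(A)** Let $\nu_0=\delta_0$ and $\nu_1=(1-p)\delta_0+p\delta_a$, where $p=D^2N^{-1}\log N$. Let $Z=e^2$, and put $\ell=\exp(a\xi-a^2/2)$ with $\xi\sim N(0,1)$. For complex $y$ and $1\le\alpha\le2$,

$$|1+y|\le1+\operatorname{Re}y+\min(|y|^2/2,\,2|y|)\le1+\operatorname{Re}y+2|y|^\alpha .$$

Also $\mathbb E\ell=1$ and $\mathbb E|\ell-1|^\alpha\le2\mathbb E\ell^\alpha=N^{\alpha(\alpha-1)u^2+o(1)}$. So for $|z|=Z$,

$$N\log\|(\nu_0+z\zeta)*\varphi\|_1=N\log\mathbb E|1+zp(\ell-1)|\le N^{1-\alpha(1-2\gamma)+\alpha(\alpha-1)u^2+o(1)} .$$

If $\gamma>0$, take $\alpha=\sqrt{1-\gamma}/\rho(\gamma)$, which lies in $(1,2]$ because $\gamma\le1/5$. Then

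$$\alpha(1-2\gamma)=1-\gamma+\sqrt{\gamma(1-\gamma)},\qquad \alpha(\alpha-1)\rho(\gamma)^2=\sqrt{\gamma(1-\gamma)} .$$

Since $u<\rho(\gamma)$, the limiting exponent is strictly less than $\gamma$. If $\gamma=0$, take $\alpha=\min(2,1/u)$, for which the limiting exponent is $(\alpha-1)(\alpha u^2-1)<0$. In both cases the bound is $o(D)$, and Lemma 4 applies.

**A bound for (B) and (C).** Suppose that $\zeta$ lives on $[-A,A]$, has norm at most $3$, and annihilates polynomials of degree at most $j$, where $j\ge8\max(A^2,\log N)$. By the Cauchy–Schwarz inequality and the Hermite expansion,

$$\|\zeta*\varphi\|_1^2\le\int\frac{(\zeta*\varphi)^2}\varphi=\sum_{l>j}\frac{(\int x^l\,d\zeta)^2}{l!}\le9\sum_{l>j}\Big(\frac{eA^2}l\Big)^l\le9e^{-j}.$$

The third condition of Lemma 4 therefore holds with $Z=e^{j/2}/(3N)$, and $e/Z\le e^{-j/4}$.

**(B)** Apply Lemma 3 with $w=A$ and $j=\lceil8\log N\rceil$. It gives $p\ge N^{-(1-2\gamma)/2}$. Thus $Np/D^2\to\infty$, and Lemma 4 applies.

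**(C)** Put $r=\lceil2\log(Nj)\rceil$, $w=A/(ej)$ and $a=w/r^2$. Lemma 3 gives $\nu_0,\nu_1$ on $[-w,w]$ with $r$ matching moments and $p\ge e^{-2}$. We show that a very small perturbation matches $j$ moments.

Let $P$ have degree at most $j$, with $|P|\le1$ on $[-A,A]$. Bernstein's bound on ellipses gives

$$|P(z)|\le\big(|z|/A+\sqrt{1+|z|^2/A^2}\big)^j\le e\qquad\text{for }|z|\le A/j.$$

So the $l$th Taylor coefficient of $P$ at zero has modulus at most $e(j/A)^l$, and

$$\Big|\int P\,d(\nu_1-\nu_0)\Big|\le2e\sum_{l>r}e^{-l}\le4e^{-r}.$$

By the Hahn–Banach and Riesz theorems, some signed measure $\zeta'$ on $[-A,A]$ of norm at most $4e^{-r}$ agrees with $\nu_1-\nu_0$ on all polynomials of degree at most $j$. Take $\zeta=\nu_1-\nu_0-\zeta'$. Since $(NA/a)e^{-r}=eNjr^2e^{-r}\to0$, Lemma 4 applies. □

### S2.3 Proof of Theorem 1

The upper bounds are Proposition 2 with $R=1$.

For the lower bounds, put $k=\log(eV)$ and fix one mean at zero. Then $T$ equals $T_+$ of the other $N-1$ means, and replacing $N$ by $N-1$ does not affect the asymptotics. Suppose that $f$ has variance at most $V$ and absolute bias at most $b\le A$. For priors on a cube of half-width $A$, the Cauchy–Schwarz inequality gives

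$$\text{gap}\le2b+\{2(V+4A^2)\cdot\text{distance}\}^{1/2}.$$

If $b>A$, this holds trivially. Parts (a) and (b) now follow from Proposition 4(A) and (B).

For part (c), use Proposition 4(C) with

$$D=\lfloor\sqrt N/\log N\rfloor,\qquad j=\lceil16k/D+8\log N\rceil=N^{\gamma-1/2+o(1)},\qquad A=\sqrt{j/8}.$$

The gap is at least $N^{1/4-\gamma/2+o(1)}$. The distance is at most $2e^{-4k}$, so its contribution is smaller than every power of $N$. □

## S3 Proofs of Theorem 2 and Proposition 3

Two standard facts are used throughout.

*Two priors.* Suppose that priors $G_0,G_1$ on $\Theta$ satisfy $\|P_{G_1}-P_{G_0}\|_1=o(1/n)$ and have mean peaks differing by $\tau$. Suppose also that $\operatorname{Var}T(m)/n=o(\tau^2)$ under each. The two laws of the sample are then at distance $o(1)$, so Le Cam's two-point argument gives $\mathcal E_n\ge(1/2-o(1))\tau$. In Proposition 4(A) and (B), the variance condition holds by the last claim of Lemma 4.

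*Embedding.* Fix a nonzero smooth $\chi\ge0$ supported in $(0,1)$. If it is small enough, the periodic extension of

$$N^{-\beta}\sum_{i=1}^Nx_i\chi(Nt-i+1)$$

lies in $\Theta$ for all $N$ and all $x\in[-1,1]^N$. By sufficiency, observing this curve is equivalent to observing $N(\mu,I_N)$, where

$$\mu=A_Nx,\qquad A_N=\|\chi\|N^{-\beta-1/2}/\sigma,\qquad T(m)=\frac{\max\chi}{\|\chi\|}\,\sigma\sqrt N\,T_+(\mu). \tag{S3}$$

### S3.1 Proof of Theorem 2(a)

**The order.** Choose $N\asymp(\sigma^2\log K)^{-1/(2\beta+1)}$ with $A_N\ge\sqrt{\log N}$. Then $N=K^{1+o(1)}$. Proposition 4(B) and (S3) give $\mathcal E_n\ge c\sigma\sqrt{N\log N}\asymp\varepsilon_*$.

For the upper bound, project each observed curve onto piecewise polynomials of degree $d$ on $N$ equal intervals. The root mean square of the uniform error is at most $C(N^{-\beta}+\sigma\sqrt{N\log N})\le C\varepsilon_*$. Average the peaks of these projections.

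**The constant.** Let $\beta\le1$. For $u>0$ put

$$\varepsilon=u^{2\beta/(2\beta+1)}\varepsilon_*,\qquad\psi(t)=(\varepsilon-|t|^\beta)_+,\qquad N_0=\lfloor\varepsilon^{-1/\beta}/2\rfloor .$$

Then $\|\psi\|^2=c_\beta\varepsilon^{2+1/\beta}$, so $a:=\|\psi\|/\sigma=u\sqrt{2\log K}$. Also $N_0=K^{1+o(1)}$.

The $N_0$ equally spaced translates of $\psi$ on the circle do not overlap. The sum of any subset of them lies in $\Theta$, since it is a maximum of functions with Hölder constant one. For $u<\rho(\gamma)$, Proposition 4(A) therefore gives $\mathcal E_n\ge(1/2-o(1))\varepsilon$.

Now take $u>\rho(\gamma)$, fix $R$, and put $N=RN_0$. The statistics

$$Y_i=\frac1{\sigma\|\psi\|}\int\psi(t-i/N)\,dX(t),\qquad i=1,\dots,N,$$

with translation on the circle, have unit variance and are independent within residue classes modulo $R$. Let $\mu$ be their mean. Put $\kappa=\sigma\|\psi\|/\int\psi$, so that $\kappa a=\|\psi\|^2/\int\psi\le\varepsilon$.

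Each $\kappa\mu_i$ is a weighted average of $m$, so $\kappa T(\mu)\le T(m)$. Using the grid point nearest to the peak, and $|t|^\beta=\varepsilon-\psi(t)$ on the support of $\psi$, we also get

$$\kappa T(\mu)\ge T(m)-N^{-\beta}-\frac{\int|t|^\beta\psi}{\int\psi}=T(m)-N^{-\beta}-\varepsilon+\kappa a .$$

Proposition 2 with $V=n$ gives an estimator $f$ of $T(\mu)$ with absolute bias at most $a/2$ and variance at most $n$. Hence $\kappa(f-a/2)+\varepsilon/2$ estimates $T(m)$ with absolute bias at most $\varepsilon/2+N^{-\beta}$. Averaging over the curves,

$$\mathcal E_n\le\varepsilon/2+(4/R)^\beta\varepsilon+\kappa,\qquad\kappa=o(\varepsilon).$$

Let $R\to\infty$ and $u\to\rho(\gamma)$. □

### S3.2 The critical scale

Assume from now on in this section that $n\to\infty$ and $k\ge\sqrt K$, that is, $\sigma^{-2}\le k^{4\beta+2}$. Put $x_0=k^2$ if $\beta\le1/2$, and $x_0=\max\{1,(k\sigma^2)^{-2/(4\beta+1)}\}$ otherwise. Direct substitution gives

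$$1\le x_0\le k^2,\qquad\varepsilon_n=x_0^{1/2-\beta}/k\ge k^{-2\beta},\qquad k\sigma^2x_0^{2\beta+1/2}\ge1. \tag{S4}$$

Moreover,

$$\sqrt x\,\min\big(\sigma^2x/\varepsilon_n^2,\ x^{-\beta}/\varepsilon_n\big)\le k\qquad\text{for }1\le x\le k^2. \tag{S5}$$

To see this, use the second entry of the minimum when $\beta\le1/2$ or $x\ge x_0$. In the remaining case $x_0>1$, the last inequality in (S4) is an equality, and the first entry gives the bound.

### S3.3 Proof of Proposition 3

We may assume that $\eta<\min(1,2\beta)$, so that $\varepsilon:=\varepsilon_nk^\eta\to0$. Put $r=\lceil\log^2k\rceil$. For a finite exponential sum in a real vector $\theta$, define

$$\Big\|\sum_\xi c_\xi e^{\mathrm i\xi\cdot\theta}\Big\|_*=\sum_\xi|c_\xi|e^{|\xi|^2/2}.$$

This norm is multiplicative on products of functions of disjoint sets of coordinates.

**Step 1: randomized rounding of one coefficient.** Let $0<w\le A$, with $1/w$ and $A/w$ at most $k^C$. We construct finitely many exponential sums $q_y(\theta)$ that form a probability vector for every $\theta\in[-A,A]$, together with points $\hat\theta_y$, such that

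$$\sum_{y:\,|\hat\theta_y-\theta|>Cw}q_y(\theta)\le e^{-r},\qquad \log\sum_y\|q_y\|_*\le(\log k)^C\{1+\min(w^{-2},A/w)\}. \tag{S6}$$

Put $j=\lceil A/w\rceil+1$ and $\mathcal K(x)=\{\sin(jx/2)/(j\sin(x/2))\}^{2r}$. This is a trigonometric polynomial of degree less than $rj$, with nonnegative coefficients summing to one. Let $y$ range over the multiples of $2\pi/(rj)$ in $(-\pi,\pi]$. The sum $Z=\sum_y\mathcal K(x-y)$ does not depend on $x$ and is at least one. The weights

$$\frac{\mathcal K(x-y)+\mathcal K(x+y)}{2Z}$$

thus form a probability vector. Each is a combination of $\cos lx$, $l<rj$, with coefficients of absolute sum at most one. For $x\in[0,\pi]$, the points $y$ with $||y|-x|>e\pi/j$ have total weight at most $rje^{-2r}\le e^{-r}$.

Substitute for $x$ one of the two maps

$$x(\theta)=\frac\pi2+\frac\theta A,\qquad\text{or}\qquad x(\theta)=\arccos\frac{\sin\omega\theta}{\omega A}\quad\text{with }\omega=\min\Big(\frac1A,\frac1{rj}\Big).$$

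Both send $[-A,A]$ into $[0,\pi]$ and satisfy $|x(\theta)-x(\theta')|\ge|\theta-\theta'|/(2A)$. Choosing $\hat\theta_y\in[-A,A]$ to minimize $|x(\hat\theta_y)-|y||$ gives the first part of (S6).

For the first map, $\|\cos lx(\theta)\|_*\le\exp(Cr^2/w^2)$. For the second, $\cos lx(\theta)=\mathsf C_l(\sin(\omega\theta)/(\omega A))$ has frequencies of size at most one. The coefficients of $\mathsf C_l$ have absolute sum at most $3^l$, so the norm is at most $2\{3/(\omega A)\}^{rj}$. The better of the two maps gives the second part of (S6).

**Step 2: a tree of coefficients.** Fix an integer $J>4\beta/\eta$, and put $b=\lceil\varepsilon^{-1/(\beta J)}\rceil$. By (S4), $b^J\le Ck^{2-\eta/\beta}\le k^2$.

For $0\le l\le J$, divide $[0,1]$ into $b^l$ equal intervals. These are the level-$l$ nodes of a $b$-ary tree. Let $\Pi_l$ be the orthogonal projection onto piecewise polynomials of degree $d$ on these intervals, with $\Pi_{-1}=0$. Taylor's theorem gives $\|m-\Pi_lm\|_\infty\le Cb^{-l\beta}$ on $\Theta$.

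For a level-$l$ node $v$, let $\theta_v\in\mathbb R^{d+1}$ hold the coefficients of $(\Pi_l-\Pi_{l-1})m/\sigma$ in the orthonormal Legendre basis of $v$. Its entries are bounded by $A_l$, and we round them to precision $w_l$, where

$$A_l=Cb^{\beta}b^{-l\beta-l/2}/\sigma,\qquad w_l=\varepsilon b^{-l/2}/\sigma .$$

These satisfy the conditions of Step 1. Round all entries independently. Node $v$ then receives a symbol $y$ with probability $q_{v,y}(\theta_v)$, a product of $d+1$ functions from Step 1.

The rounded coefficients define a piecewise polynomial $\hat m$. On each leaf, $\hat m$ depends only on the symbols along the path from the root to that leaf. The level-$l$ basis functions are bounded by $Cb^{l/2}$. Hence, with probability at least $1-Ck^2e^{-r}$,

$$\|\hat m-m\|_\infty\le C\varepsilon. \tag{S7}$$

**Step 3: recursion.** Fix a threshold $t$. Given the list $s$ of symbols at the strict ancestors of $v$, let $\pi_{v,s}$ be the probability that $\hat m$ exceeds $t$ somewhere on $v$. At a leaf, $\pi_{v,s}$ is the sum of a subset of the $q_{v,y}$. At any other node,

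$$\pi_{v,s}=\sum_yq_{v,y}\Big\{1-\prod_{v'\text{ child of }v}(1-\pi_{v',(s,y)})\Big\}.$$

Define $F_{v,s}$ by the same recursion, with the function $\prod_i(1-u_i)$ replaced by $\mathcal Q(u)$ from Lemma 1 with $N=M=b$. This $\mathcal Q$ maps $[0,1]^b$ into $[0,1]$ and is within $e^{-r}$ of the product there. The product is $1$-Lipschitz in each variable. By induction, the root function $F^{(t)}$ satisfies

$$|F^{(t)}-\mathbb P(\sup\hat m>t)|\le2b^Je^{-r}.$$

Together with (S7), this shows that

$$F=-1+\varepsilon\sum_{i=1}^{\lceil2/\varepsilon\rceil}F^{(-1+i\varepsilon)}$$

is within $C\varepsilon$ of $T$ on $\Theta$.

**Step 4: the norm.** Let $\Lambda_l$ be the largest value of $\log\max(1,\|F_{v,s}\|_*)$ at level $l$, and put $\Lambda_{J+1}=0$. Distinct children involve disjoint coordinates, and $\mathcal Q$ is multilinear of degree at most $Cr\sqrt b$. So Lemma 1 and (S6) give

$$\Lambda_l\le(\log k)^C\{1+\min(w_l^{-2},A_l/w_l)\}+Cr\sqrt b\,(\Lambda_{l+1}+\log b)\,\mathbb 1_{\{l<J\}} .$$

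Since $J$ is fixed, iteration and (S5) yield

$$\Lambda_0\le(\log k)^C\max_{1\le x\le b^J}\sqrt x\,\Big\{1+\min\Big(\frac{\sigma^2x}{\varepsilon^2},\frac{b^\beta x^{-\beta}}\varepsilon\Big)\Big\}\le(\log k)^C\big(k^{1-\eta/(2\beta)}+b^\beta k^{1-\eta}\big).$$

As $b^\beta\le k^{2\beta/J}\le k^{\eta/2}$, this is $o(k)$. Thus $\|F\|_*\le n^{o(1)}$ as a function of $\theta$.

Finally, $\sum_v|\theta_v|^2\le\|m\|^2/\sigma^2$ for every $m\in L^2$. So $\xi\cdot\theta=\langle g,m\rangle/\sigma$ for some $g$ with $\|g\|\le|\xi|$, and the same bound holds for $F$ as a function of $m$. □

### S3.4 Proof of Theorem 2(b)

Averaging the real part of (4) gives $\mathcal E_n\le C\varepsilon_nk^\eta+n^{-1/2+o(1)}$ for every $\eta>0$. The last term is negligible by (S4).

For the lower bound, take

$$N=\lceil x_0\log k\rceil,\qquad D=\lceil\sqrt{x_0}\rceil,\qquad j=\lceil kx_0^{-1/2}\log^2k\rceil,\qquad A=A_N .$$

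By (S4), $A^2\le Cx_0^{-2\beta-1}\sigma^{-2}\le Ckx_0^{-1/2}$ and $j\ge\log^2k$. So Proposition 4(C) applies. The distance is at most $2\exp(-k\log^2k/4)=o(1/n)$. By (S3), the mean peaks differ by at least

$$\frac{cN^{-\beta}}{j\log^2(Nj)}=\varepsilon_nk^{-o(1)}.$$

This is much larger than $n^{-1/2}$, so the two-prior bound completes the proof. □

## S4 Proofs of Proposition 1 and Theorem 3

### S4.1 A hidden bump, and Proposition 1

Fix $0<u<1$. Place $N=K^{1+o(1)}$ disjoint translates of a nonnegative bump in $[1/2,3/4]$. Each lies in $\Theta$ and has height $\varepsilon\asymp\varepsilon_*$ and $L^2$ norm $(u+o(1))\sigma\sqrt{2\log N}$. For $\beta\le1$ we use $\psi$ from Section S3.1, so that $\varepsilon=u^{2\beta/(2\beta+1)}\varepsilon_*$. For $\beta>1$ we use a rescaled $\chi$.

Let $\ell_i$ be the likelihood ratio of the $i$th bump against the zero curve, and put $\alpha=\min(2,1/u)$. Under the zero curve the $\ell_i$ are independent with mean one, and

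$$N^{-1}(N\,\mathbb E_0\ell_1^\alpha)^{1/\alpha}=N^{(\alpha-1)(u^2-1/\alpha)+o(1)}\to0. \tag{S8}$$

The von Bahr–Esseen inequality states that $\mathbb E|\sum\xi_i|^\alpha\le2\sum\mathbb E|\xi_i|^\alpha$ for independent centered variables and $1\le\alpha\le2$. Hence $\mathbb E_0|N^{-1}\sum\ell_i-1|\to0$. A uniformly chosen bump is therefore asymptotically indistinguishable from no bump.

Under the prior that chooses one bump uniformly, $T(m_1)=\varepsilon$. The posterior mean curve has peak $\varepsilon\max_i\ell_i/\sum_i\ell_i$. Its expectation is $\varepsilon\,\mathbb E_0\max_i\ell_i/N$, which is $o(\varepsilon)$ by (S8). Letting $u\uparrow1$ slowly proves Proposition 1. □

### S4.2 Proof of Theorem 3(a)

The upper bounds follow from (2) and Theorem 2(a) with $n=1$.

For the lower bound, use the embedding of Section S3 with $4\lceil K\rceil$ intervals, taking $x_i\in\{-1,0\}$ on $[0,1/4]$ and $x_i=0$ elsewhere. The Varshamov–Gilbert bound gives at least $2^{K/8}$ such curves at mutual squared $L^2$ distance at least $cK\sigma^2$. Keep $\lceil nK\rceil=e^{o(K)}$ of them, and call them keys. By a union bound, the key can be recovered from one observed curve with probability tending to one.

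Assign a bit to each key. Define a prior by drawing a key uniformly and, if its bit is one, adding a uniformly chosen bump from Section S4.1. The two parts have separated supports and their $d$th derivatives tend uniformly to zero, so the sum lies in $\Theta$. Keys are nonpositive, so the peak is $\varepsilon$ times the bit. The oracle knows the assignment and can recover the key. Its risk is therefore $o(\varepsilon^2)$, uniformly over assignments.

Now make the bits independent and fair, and reveal the keys of all $n$ curves to the statistician. With probability at least $1-1/K$, no other curve shares the key of the first. Its bit then affects the data only through the presence of the hidden bump. By Section S4.1, every estimator of $T(m_1)$ has average risk at least $(1/4-o(1))\varepsilon^2$. Subtracting the oracle risk gives $\mathcal R_n\ge(1/4-o(1))\varepsilon^2$. Let $u\uparrow1$. □

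### S4.3 Proof of Theorem 3(b)

The lower bound follows from (2) and Theorem 2(b). For the upper bound, write

$$p_m=\exp\Big(\sigma^{-2}\int m\,dX-\frac1{2\sigma^2}\int m^2\Big)$$

for the density of one curve with respect to pure noise, and put $p_G=\int p_m\,dG$.

**Fitting a prior.** The Kolmogorov–Tikhomirov bound says that $\Theta$ has a uniform $v$-net of log-cardinality at most $Cv^{-1/\beta}$, for $0<v\le1$. Let $\bar p$ be the average of $p_m$ over a $K^{-\beta}$-net. Comparing $m$ with its nearest net point gives

$$\int p_m^2/\bar p\le e^{CK}\exp(K^{-2\beta}/\sigma^2)\le e^{C'K}\qquad(m\in\Theta).$$

Put $\delta=n^{-\beta/(4\beta+1)}$. Following Maurey's sampling argument, draw $\lceil e^{C'K}\delta^{-2}\rceil$ independent atoms from $G$. By the Cauchy–Schwarz inequality, their equally weighted mixture is within $\delta$ of $p_G$ in expected $L^1$ distance. Moving each atom to a $\sigma\delta$-net costs at most another $\delta$.

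We thus obtain a finite family of priors on $\Theta$, of log-cardinality at most $e^{CK}\delta^{-2-1/\beta}$, whose mixtures approximate every $p_G$ within $2\delta$.

For a family of $H$ densities and $n$ observations, the minimum distance estimator has expected $L^1$ error at most three times the approximation error plus $C\sqrt{\log(2H)/n}$ (Yatracos, 1985; Devroye and Lugosi, 2001). Apply it to $X_2,\dots,X_n$. If $C_\beta$ is large enough, the resulting prior $\hat G$ satisfies

$$\mathbb E\|p_{\hat G}-p_G\|_1\le e^{CK}\delta\le n^{-c}. \tag{S9}$$

**Stability of posterior means.** Fix priors $G,G'$ on $\Theta$. Put $\Delta=G-G'$ and $\tau=\|p_G-p_{G'}\|_1$. For real $g\in L^2$, extend the formula for $p_m$ to complex $m$, and consider the entire $L^1$-valued function

$$\Psi(z)=\int p_{m+z\sigma g}\,d\Delta(m).$$

Its norm is at most $2\exp\{(\operatorname{Im}z)^2\|g\|^2/2\}$. For real $z$ its norm equals $\tau$, since translation preserves total variation. The three lines theorem on $-2\le\operatorname{Im}z\le0$ gives $\|\Psi(-\mathrm i)\|_1\le\sqrt{2\tau}\,e^{\|g\|^2}$. On the other hand,

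$$|\Psi(-\mathrm i)|=e^{\|g\|^2/2}\Big|\int e^{\mathrm i\langle g,m\rangle/\sigma}p_m\,d\Delta\Big| .$$

Summing over the terms of $F$ from Proposition 3, we obtain

$$\Big\|\int F(m)\,p_m\,d\Delta\Big\|_1\le\sqrt{2\tau}\,\|F\|_* .$$

Write $F_G$ and $T_G$ for the posterior means of $F$ and $T$ under $G$. For small $\eta$ we have $|F|\le2$ on $\Theta$, so

$$|F_G-F_{G'}|\,p_G\le\Big|\int Fp_m\,d\Delta\Big|+2|p_G-p_{G'}| .$$

Consequently $\int(F_G-F_{G'})^2p_G\le C(1+\|F\|_*)\sqrt\tau$. Under either prior, the posterior means of $F$ and $T$ differ by at most $C\varepsilon_nk^\eta$. Taking $G'=\hat G$, which is independent of $X_1$, and using (S9),

$$\mathbb E\{T_{\hat G}(X_1)-T_G(X_1)\}^2\le C\varepsilon_n^2k^{2\eta}+n^{-c/2+o(1)} .$$

The last term is negligible by (S4), and $\eta$ can be taken arbitrarily small. □
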